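# Optimal free-energy measurement with a strong harmonic trap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how precisely a free-energy difference can be measured by driving a Langevin particle on an unknown smooth landscape with bounded derivatives. We assume that every coordinate can be observed and driven, and that the mass and the linear friction law are known. Over all feedback protocols and all estimators, the locally minimax mean-square error after a long time $T$ is, in thermal units,
$$\frac{2}{T}\left(\gamma\,\mathcal W_1^2+\gamma'|\Delta\mu|^2\right).$$
Here $\mathcal W_1$ is the $L_1$-Wasserstein distance between the two equilibria, $\Delta\mu$ is the difference of their means, $\gamma>0$ is the instantaneous friction, and $\gamma'$ is the integrated memory friction. A harmonic trap whose stiffness grows with $T$ attains this limit in any dimension. For overdamped, memoryless motion between harmonic end states, slow pulls at a fixed large stiffness $k$ come within $O(1/k)$ of the optimal constant, use only the measured work, and have vanishing total dissipation. For overdamped motion with short exponential memory, equilibrium sampling can miss the limit by an arbitrarily large factor.

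---

*Introduction.*—A nucleic-acid hairpin held in optical tweezers reveals its folding free energy through the work needed to pull it open [1]. Thermal noise makes each pull unreliable, so the measurement is repeated and the error falls with the time invested. The experimenter may choose where to move the trap, how fast to move it, whether to use feedback, and how to analyze the record. In this letter we optimize all of these choices together.

Stochastic thermodynamics usually approaches this problem through dissipation. Fluctuation relations convert work measurements into free energies [2], and near equilibrium the variance of the result is proportional to the dissipated work [3]. This has motivated protocols that follow geodesics of a friction tensor [4] or of the $L_2$-Wasserstein distance $\mathcal W_2$ [5]. Blaber and Sivak [6] showed, within a locally quadratic approximation, that a strong harmonic trap realizes the $\mathcal W_2$ optimum on an arbitrary landscape. They proposed these protocols for free-energy estimation and suggested a connection with optimal umbrella sampling.

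The optimality results known to us fix either the protocol or the estimator. Bennett's estimator makes the best use of work values from a given protocol and its reverse [7]. For standard estimators, metric constructions allocate sampling among intermediate states [8]. The closest precedent is due to Chak, Lelièvre, Stoltz, and Vaes [9]. For a known one-dimensional landscape and overdamped dynamics, they found the best static bias for a reweighted time average, and their optimum is a one-dimensional counterpart of our $\mathcal W_1$ term. Other work bounds the error of umbrella sampling [10], learns landscapes actively [11], and quantifies the rate at which a trajectory reveals its force field [12]. These results do not identify the best possible measurement, or settle when fast driving can outperform equilibrium methods [13].

We answer both questions for a fully observed particle with known linear friction, in the limit of long total duration. We prove a lower bound for every protocol and estimator, and attain it with a strong harmonic trap without prior knowledge of the landscape (Theorem 1). For overdamped, memoryless motion between harmonic end states, an asymptotically reversible experiment comes arbitrarily close to the bound (Theorem 2). With short exponential memory, equilibrium sampling can fall far short of it (Theorem 3). In the memoryless case, the variance predicted for slow minimum-dissipation protocols equals the bound only when the end distributions are translates, as they are for a rotary motor (Proposition 4).

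Our statistical tools are the van Trees inequality [14] and one-step estimation from a preliminary sample [15]. The duality between the lower bound and the optimal design parallels Elfving's theorem and the link between mass optimization and $L_1$ transport [16].

*Precision limit.*—Energies are measured in units of the thermal energy. The position $X_t\in\mathbb R^d$ obeys
$$m\ddot X_t+\gamma\dot X_t+\int_0^t\Gamma(t-s)\,dX_s=-\nabla V(X_t)+f_t+\xi_t+\sqrt{2\gamma}\,\dot B_t .\tag{1}$$
Here $m\ge0$, $\gamma>0$, $f_t$ is the applied force, and $B$ is a standard Brownian motion. The memory kernel $\Gamma$ is $C^1$ and integrable on $[0,\infty)$, and $\Gamma(|t|)$ is a positive-definite function. The noise $\xi$ is centered Gaussian, independent of $B$, with covariance $\Gamma(|t-s|)I$. We write $\gamma'=\int_0^\infty\Gamma\,dt\ge0$. The particle starts at the origin, at rest if $m>0$. Reference [6] treats $m=0$ and $\Gamma=0$.

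The experimenter knows $m$, $\gamma$, and $\Gamma$, but not $V$. Let $\mathcal V_L^r$ be the class of $C^r$ functions whose derivatives of orders $1,\dots,r$ have operator norm at most $L$. A *landscape* is a member of some $\mathcal V_L^2$.

The two end states are specified by known continuous potentials $U_0,U_1$ that grow at least quadratically. Their equilibrium distributions are $\pi_i\propto e^{-V-U_i}$, and
$$\Delta F(V)=-\ln\int e^{-V-U_1}dx+\ln\int e^{-V-U_0}dx .$$
Put $\nu=\pi_1-\pi_0$ and $\Delta\mu=\int x\,d\nu$. The distance $\mathcal W_1$ is the minimum of $\mathbb E|x'-x|$ over couplings of $x\sim\pi_0$ and $x'\sim\pi_1$. By Kantorovich–Rubinstein duality [17], it is also the maximum of $\int h\,d\nu$ over 1-Lipschitz $h$. Define
$$\mathcal R(V)=2\gamma\,\mathcal W_1^2+2\gamma'|\Delta\mu|^2 .\tag{2}$$

An *experiment* of duration $T$ chooses $f_t$ from the past trajectory and independent random numbers, and then computes an estimate $\widehat F$ from these data. We require only that (1) have a non-exploding solution, unique in law, for every landscape. The force may be nonconservative and arbitrarily large. Time spent re-equilibrating between pulls counts toward $T$. The error is $\mathrm{MSE}(V)=\mathbb E_V[\widehat F-\Delta F(V)]^2$.

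**Theorem 1.**

*(a) For every landscape $V$ and every $\varepsilon>0$ there is a smooth $H$, with bounded derivatives of all positive orders, such that for all small $\delta>0$,*
$$\liminf_{T\to\infty}\ \inf_{\rm experiments}\ \sup_{|\theta|\le\delta}\ T\,\mathrm{MSE}(V+\theta H)\ \ge\ \mathcal R(V)-\varepsilon .$$
*If $\Gamma=0$, every experiment that is unbiased to first order around $V$ has variance at least $2\gamma\mathcal W_1^2/T$, for every $T$.*

*(b) For every $L$ there are experiments satisfying*
$$T\,\mathrm{MSE}(V)\le\mathcal R(V)+o(1)\qquad\text{uniformly over }V\in\mathcal V_L^{20d}.$$
*They use only an isotropic harmonic trap of stiffness $T^6$, whose path is replanned once.*

The supremum over an arbitrarily small neighborhood in (a) excludes estimators that happen to guess $\Delta F(V)$. Since $\mathcal R(V+\theta H)$ is continuous in $\theta$, the two parts identify $\mathcal R$ as the exact local minimax constant at every $V\in\mathcal V_L^{20d}$.

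Below, $C$ and $c$ are positive constants independent of $T$ and of the landscape within its class. The $L^p$ norm of a random variable is written $\|\cdot\|_p$.

*Proof of (a).* We disguise a change of landscape as a shift of the two noises. Assume $\mathcal R>0$, since otherwise there is nothing to prove. Mollifying a dual maximizer gives a smooth $h$ with bounded derivatives, $|\nabla h|\le1$, and $\int h\,d\nu$ arbitrarily close to $\mathcal W_1$. With $\mathcal W_1$ and $\Delta\mu$ evaluated at $V$, set
$$H(x)=\gamma\,\mathcal W_1h(x)+\gamma'\Delta\mu\cdot x,\qquad\psi(\theta)=\Delta F(V+\theta H).$$
Then $\psi'$ is continuous, and $\psi'(0)=\int H\,d\nu$ is arbitrarily close to $\mathcal R/2$.

Run any experiment on $V$, and call its law $\mathbb P$. Include $\xi$ and the random numbers in the filtration at time zero. Define
$$b(t)=\frac12\int_0^T\Gamma(|t-s|)\,ds,\qquad Y=\frac12\Delta\mu\cdot\int_0^T\xi_t\,dt,\qquad g_t=\nabla H(X_t)-b(t)\Delta\mu .$$
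Integrability of $\Gamma$ gives $\int_0^T|b-\gamma'|^2dt=o(T)$. Also $\operatorname{Cov}(\xi_t,Y)=b(t)\Delta\mu$, so
$$\operatorname{Var}Y=\tfrac12\gamma'|\Delta\mu|^2T+o(T).\tag{3}$$
Let $\mathbb P_\theta=\Lambda_\theta\mathbb P$, where
$$\Lambda_\theta=e^{-\theta S-\theta^2J/2},\qquad S=Y+\frac1{\sqrt{2\gamma}}\int_0^Tg\cdot dB,\qquad J=\operatorname{Var}Y+\frac1{2\gamma}\int_0^T|g|^2dt .$$
The process $g$ is bounded. By the Cameron–Martin and Girsanov theorems, the shifted noises
$$\xi^\theta=\xi+\theta b\,\Delta\mu,\qquad B^\theta_t=B_t+\frac{\theta}{\sqrt{2\gamma}}\int_0^tg\,ds$$
have under $\mathbb P_\theta$ the original joint law of $(\xi,B)$. Substitution in (1) shows that $\mathbb P_\theta$ describes the same experiment on $V+\theta H$.

The score $\partial_\theta\ln\Lambda_\theta=-(S+\theta J)$ is $-S$ with the noises replaced by their shifted versions. It therefore has mean zero and variance $I(\theta)=\mathbb E_\theta J$. Since $|g_t|\le\gamma\mathcal W_1+|b(t)-\gamma'||\Delta\mu|$,
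$$I(\theta)\le\tfrac14\mathcal RT+o(T),\tag{4}$$
uniformly over $\theta$ and over experiments.

Take the density $q(\theta)=\delta^{-1}\cos^2(\pi\theta/2\delta)$ on $[-\delta,\delta]$, for which $\int q'^2/q=\pi^2/\delta^2$. Integration by parts gives
$$\int(\widehat F-\psi)\,\partial_\theta(q\Lambda_\theta)\,d\theta=\int\psi'q\,\Lambda_\theta\,d\theta .$$
Taking expectations and applying Cauchy–Schwarz yields the van Trees inequality
$$\sup_{|\theta|\le\delta}\mathrm{MSE}(V+\theta H)\ \ge\ \frac{\left(\int\psi'q\,d\theta\right)^2}{\sup_{|\theta|\le\delta}I(\theta)+\pi^2/\delta^2}.\tag{5}$$
Together with (4), this proves the first claim.

If $\Gamma=0$, then $J\le\mathcal RT/4$ on every path, so $\mathbb E\Lambda_\theta^2=\mathbb E[\Lambda_{2\theta}e^{\theta^2J}]\le e^{\theta^2\mathcal RT/4}$. Cauchy–Schwarz gives
$$(\mathbb E_\theta\widehat F-\mathbb E_0\widehat F)^2\le\big(e^{\theta^2\mathcal RT/4}-1\big)\operatorname{Var}_0\widehat F .$$
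First-order unbiasedness means that the left side is $\theta^2\psi'(0)^2+o(\theta^2)$. Let $\theta\to0$ and then optimize over $h$. ∎

*Minimum-error quadratic control.*—The optimal experiment has two stages. A short survey produces a rough landscape. The remaining time is spent measuring forces along the segments of an optimal $\mathcal W_1$ coupling for that landscape.

The survey lasts $T_1=T^{9/10}$ and covers $Q=[-\lceil\ln T\rceil,\lceil\ln T\rceil]^d$. Divide $Q$ into cubes of side $1/n$, where $n=\lceil T^{1/(40d)}\rceil$, and put a regular grid of $(20d)^d$ points in each. There are $O(T^{1/40}\ln^dT)$ grid points. For large $T$, both their number and the length $\ell$ of a polygonal tour through them from the origin are at most $T^{1/20}$.

Hats denote quantities computed from the estimated landscape.

**Lemma 1.** *Let $\Phi\in\mathcal V_L^{20d}$ with $\Phi(0)=0$. Suppose that at each grid point $z$ we have an estimate $y(z)$ with $\|y(z)-\Phi(z)\|_4\le CT^{-2/5}$. From these estimates one can compute an $L$-Lipschitz function $\widehat\Phi$ with $\widehat\pi_i(x)\le Ce^{-c|x|^2}$ and the following property. There is a random variable $\eta$ with $\|\eta\|_4\le CT^{-3/8}$ such that $u=\Phi-\widehat\Phi$ satisfies $|u|\le\eta$ on $Q$, and*
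$$\Big|\Delta F(\Phi)-\Delta F(\widehat\Phi)-\int u\,d\widehat\nu\,\Big|\le C\eta^2,\tag{6}$$
$$|\widehat{\mathcal W}_1-\mathcal W_1|+|\widehat{\Delta\mu}-\Delta\mu|\le C\eta .\tag{7}$$

*Proof.* Round the $y(z)$ to multiples of $1/T$. There are then countably many outcomes, so all later choices are measurable. In each small cube, interpolate by a polynomial $P$ of degree $20d-1$ in each variable. Interpolation is a bounded operation that reproduces the Taylor polynomial of $\Phi$ of order $20d-1$. Hence
$$\eta:=T^{-1}+\sup_Q|P-\Phi|\le C\max_z|y(z)-\Phi(z)|+CT^{-1/2},$$
and $\|\eta\|_4\le CT^{1/80-2/5}\le CT^{-3/8}$.

Set $\widehat\Phi(x)=\inf_{z\in Q}[P(z)+L|x-z|]$. This function is $L$-Lipschitz. Because $\Phi$ is also $L$-Lipschitz, $|u(x)|\le\eta+2L\operatorname{dist}(x,Q)$.

Each function $\widehat\Phi+\alpha u$ with $0\le\alpha\le1$ is $L$-Lipschitz. Its equilibrium densities $\pi_i^\alpha$ are therefore at most $Ce^{-c|x|^2}$, which gives $\int u^2d\pi_i^\alpha\le C\eta^2$. Differentiation yields
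$$\frac{d^2}{d\alpha^2}\Delta F(\widehat\Phi+\alpha u)=\operatorname{Var}_{\pi_0^\alpha}u-\operatorname{Var}_{\pi_1^\alpha}u,\qquad\frac d{d\alpha}\int h\,d\pi_i^\alpha=-\operatorname{Cov}_{\pi_i^\alpha}(h,u).$$
The first identity proves (6). The second, applied to all 1-Lipschitz $h$, proves (7). ∎

*Proof of Theorem 1(b).* Normalize $V(0)=0$.

*Tracking.* Let $z_t$ be a nonanticipating path that is $C^1$, piecewise $C^2$, and starts at rest at the origin. Apply $f_t=k(\lambda_t-X_t)$ with
$$\lambda_t=z_t+\frac1k\Big(m\ddot z_t+\gamma\dot z_t+\int_0^t\Gamma(t-s)\,dz_s\Big).$$
This is the drag compensation of [6], extended to inertia and memory, and it requires no knowledge of $V$.

The deviation $X-z$ solves a linear equation with zero initial data and forcing $-\nabla V(X)+\xi+\sqrt{2\gamma}\dot B$. Its Laplace symbol is
$$D(p)=mp^2+p[\gamma+\widetilde\Gamma(p)]+k .$$
For $\operatorname{Re}p>0$, positive definiteness gives $\operatorname{Re}\widetilde\Gamma(p)\ge0$. Thus $\operatorname{Re}[D(p)/p]\ge\gamma$ and $|D(p)|\ge\gamma|p|$. Since $\widetilde\Gamma$ is bounded, also $|D(p)|\ge k/2$ when $|p|\le c\sqrt k$. Together these give $|D(p)|\ge c(\sqrt k+|p|)$, uniformly in $k\ge1$.

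By the Paley–Wiener theorem, $1/D$ is the Laplace transform of a kernel $G$ with $\int_0^\infty G^2dt\le Ck^{-1/2}$. The deviation is the convolution of $G$ with the forcing. We bound the contributions of $\nabla V$ and $\xi$ by Cauchy–Schwarz, and the remaining contribution is a Gaussian Wiener integral. With $k=T^6$,
$$\sup_{t\le T}\|X_t-z_t\|_4\le Ck^{-1/4}T^{1/2}=C/T .\tag{8}$$

Subtracting the known left side of (1) from the applied force gives an observable signal,
$$dZ_t=\nabla V(X_t)\,dt-\xi_t\,dt-\sqrt{2\gamma}\,dB_t .$$
For a deterministic weight $a_t$, each noise term in $\int a\cdot dZ$ is Gaussian with variance at most $C\int|a|^2dt$.

*Survey.* Let $z_t$ traverse the tour in time $T_1$, stopping at each corner and never exceeding speed $2\ell/T_1$. At each grid point, let $y$ be the accumulated value of $\int\dot z\cdot dZ$. By (8), its error in $L^4$ is at most $C\ell/\sqrt{T_1}+C\ell/T\le CT^{-2/5}$. Lemma 1 supplies $\widehat V$.

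*Measurement.* If $\widehat{\mathcal W}_1=0$, set all $v_j$ and $z_j$ below to zero. Otherwise let $\widehat\Pi$ be an optimal coupling for $\widehat{\mathcal W}_1$. Independently for $j=1,\dots,N=\lceil T^2\rceil$, draw a pair $(x,x')$ from the length-weighted law $|x'-x|\,\widehat\Pi/\widehat{\mathcal W}_1$. Choose $z_j$ uniformly on the segment joining them, and put $v_j=\widehat{\mathcal W}_1(x'-x)/|x'-x|$. Conditionally on the survey,
$$|v_j|=\widehat{\mathcal W}_1\le C,\qquad\mathbb E\,v_j=\widehat{\Delta\mu},\qquad\mathbb E[v_j\cdot\nabla V(z_j)]=\int V\,d\widehat\nu .\tag{9}$$

Split $[T_1,T]$ into $N$ equal slots. During the first fraction $1/T$ of slot $j$, move $z_t$ smoothly to $z_j$. Hold it there for the rest of the slot, an interval $I_j$. The total holding time is $T_2=T-o(T)$. Report
$$\widehat F=\Delta F(\widehat V)-\int\widehat V\,d\widehat\nu+\frac1{T_2}\sum_jv_j\cdot\int_{I_j}dZ .$$

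By (8) and (9), the $\nabla V$ part of the last term is within $C/T$ of $\int V\,d\widehat\nu$ in $L^2$. The remainder in (6) is $O(T^{-3/4})$ in $L^2$. Only the noise terms remain.

Write $\xi_j=\int_{I_j}\xi\,dt$. Given the survey and the whole process $\xi$, the $v_j$ are still independent with mean $\widehat{\Delta\mu}$. Therefore
$$\Big\|\frac1{T_2}\sum_j(v_j-\widehat{\Delta\mu})\cdot\xi_j\Big\|_2\le\frac C{\sqrt N}.$$
By (7) and Hölder's inequality, replacing $\widehat{\Delta\mu}$ by $\Delta\mu$ costs at most $C\|\eta\|_4T^{-1/2}$ in $L^2$. Up to $o(T^{-1/2})$ in $L^2$, we conclude that
$$\Delta F(V)-\widehat F=\frac{\Delta\mu}{T_2}\cdot\sum_j\xi_j+\frac{\sqrt{2\gamma}}{T_2}\sum_jv_j\cdot\int_{I_j}dB .$$

The two terms are centered and uncorrelated, because the increments of $B$ after $T_1$ are independent of the survey, the $v_j$, and $\xi$. The holding intervals cover all but $o(T)$ of $[0,T]$, so by (3) the first term has variance $2\gamma'|\Delta\mu|^2/T+o(1/T)$. The second has variance $2\gamma\,\mathbb E\widehat{\mathcal W}_1^2/T_2$, which by (7) is $2\gamma\mathcal W_1^2/T+o(1/T)$. All estimates are uniform over $\mathcal V_L^{20d}$. ∎

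*Free-energy estimation from work.*—The preceding experiment uses diverging stiffness and rapid motion. In the setting of [6], neither is needed to approach the limit. Two bounded derivatives of the landscape also suffice in every dimension.

**Theorem 2.** *Let $m=0$, $\Gamma=0$, and $U_i(x)=\frac12(x-\lambda^{(i)})^\top K_i(x-\lambda^{(i)})$ with $K_i$ positive definite. Fix $k\ge2\max(L,\|K_0\|,\|K_1\|)$. There are experiments that move a trap of constant stiffness $k$ at speed $o(T^{-1/2})$, record only the work, and satisfy*
$$T\,\mathrm{MSE}(V)\le2\gamma\Big(\frac k{k-L}\Big)^2\Big(\mathcal W_1+\frac{C_0}k\Big)^2+o(1)\tag{10}$$
*uniformly over $V\in\mathcal V_L^2$. The constant $C_0$ depends only on $d$, $L$, and the end traps. The mean dissipated work of the entire experiment tends to zero.*

*Proof.* Constants other than $C_0$ may now depend on $k$. Put $\kappa=k-L$.

*Exact reduction.* Let $\zeta$ be a standard Gaussian vector and $\varphi_k$ the density of $\zeta/\sqrt k$. Up to a constant, the free energy with the trap at $\lambda$ is the familiar Gaussian transform [18]
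$$\Phi(\lambda)=-\ln\mathbb E\,e^{-V(\lambda+\zeta/\sqrt k)} .$$
Add a constant to $V$ so that $\Phi(0)=0$. Differentiating the Gaussian kernel inserts a polynomial in $\zeta$ into this expectation. Since $|V(\lambda+\zeta/\sqrt k)-V(\lambda)|\le L|\zeta|/\sqrt k$, every derivative of $e^{-\Phi}$ is bounded by a constant times $e^{-\Phi}$. Hence $\Phi\in\mathcal V_{L'}^{20d}$ for a known $L'=L'(k,L,d)$.

Let $\widetilde U_i$ be quadratic with center $\lambda^{(i)}$ and Hessian $(K_i^{-1}-k^{-1}I)^{-1}$. Choose its additive constant so that $e^{-U_i}=e^{-\widetilde U_i}*\varphi_k$. Then
$$\int e^{-V-U_i}dx=\int e^{-\Phi-\widetilde U_i}d\lambda .$$
The desired free-energy difference is thus exactly that of the landscape $\Phi$ with end potentials $\widetilde U_i$. We apply Lemma 1 to this problem, whose equilibria are $w_i\propto e^{-\Phi-\widetilde U_i}$.

Under the joint law proportional to $e^{-\widetilde U_i(\lambda)}\varphi_k(x-\lambda)e^{-V(x)}$, we have $x\sim\pi_i$ and $\lambda\sim w_i$. Gaussian conditioning gives
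$$\lambda=x-\frac{K_i}k(x-\lambda^{(i)})+\frac1{\sqrt k}\Big(I-\frac{K_i}k\Big)^{1/2}\zeta ,$$
with $\zeta$ independent of $x$. Coupling the two values of $x$ optimally and using the same $\zeta$ shows that
$$\mathcal W_1(w_0,w_1)\le\mathcal W_1+C_0/k .\tag{11}$$

*Force statistics.* Consider a deterministic center path of speed at most $c_T$, a fixed starting point, and a deterministic weight $a_t$. Put $A=\int a\cdot f\,dt$ and $\sigma^2=2\gamma(k/\kappa)^2\int|a|^2dt$. We claim that
$$\operatorname{Var}A\le\sigma^2,\qquad\|A-\mathbb EA\|_4\le C\sigma,\tag{12}$$
$$|\mathbb Ef_t-\nabla\Phi(\lambda_t)|\le Cc_T+Ce^{-\kappa t/\gamma}(1+|X_0-\lambda_0|).\tag{13}$$

The total potential has Hessian at least $\kappa I$. If $B$ is shifted by $\int_0^t\chi\,ds$, the distance $r$ between the original and shifted solutions obeys $\gamma\dot r\le-\kappa r+\sqrt{2\gamma}|\chi|$. By Young's convolution inequality, $A$ changes by at most $\sigma(\int|\chi|^2dt)^{1/2}$. A Brownian functional with this Lipschitz property has variance at most $\sigma^2$ and satisfies $\mathbb P(|A-\mathbb EA|>s)\le2e^{-s^2/2\sigma^2}$ [19]. This proves (12).

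For (13), compare $X$ on $[0,t]$ with the stationary solution for a trap frozen at $\lambda_t$, driven by the same noise. The mean trap force on that solution is $\nabla\Phi(\lambda_t)$. The distance obeys $\gamma\dot r_s\le-\kappa r_s+kc_T(t-s)$, with $\mathbb Er_0\le|X_0-\lambda_0|+c_Tt+C$. Integration gives (13).

In our experiments $X_0=\lambda_0=0$ and $c_T\le1$. Then $\|X_t-\lambda_t\|_2\le C$ at all times, because $X-\lambda$ is an Ornstein–Uhlenbeck process with bounded extra drift.

*Protocol.* Traverse the survey tour at constant speed in time $T_1$, and let $y$ be the accumulated work $\int f\cdot d\lambda$. By (12) and (13), its error in $L^4$ is at most $CT^{-2/5}$. Lemma 1 supplies $\widehat\Phi$.

Draw $N=\lceil T^{1/3}\rceil$ independent pairs from an optimal $\mathcal W_1$ coupling of $\widehat w_0$ and $\widehat w_1$. Project them onto $Q$ to obtain $(x_j,x_j')$, and let $\bar\ell=N^{-1}\sum_j|x_j'-x_j|$. For each $j$, move the trap to $x_j$ in time $T_1/N$ and then pull it straight to $x_j'$. Use one common speed for all pulls, so that together they last $T_2=T-2T_1$. Every speed in the experiment is at most
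$$c_T=CN\ln T/T_1=O(T^{-17/30}\ln T).$$
With $W_j$ the work of pull $j$, report
$$\widehat F=\Delta F(\widehat\Phi)+\frac1N\sum_j\big[W_j-\widehat\Phi(x_j')+\widehat\Phi(x_j)\big].$$

*Error.* By (6), the error equals $E_1+E_2+O(\eta^2)$, where
$$E_1=\frac1N\sum_j\big[W_j-\Phi(x_j')+\Phi(x_j)\big],$$
$$E_2=\frac1N\sum_j\big[u(x_j')-u(x_j)\big]-\int u\,d(\widehat w_1-\widehat w_0).$$
The $\widehat w_i$ have Gaussian tails and $u$ is Lipschitz, so projection changes the conditional mean of $E_2$ by at most $C/T$. Since $|u|\le\eta$ on $Q$,
$$\|E_2\|_2\le2\|\eta\|_2/\sqrt N+C/T=O(T^{-13/24}).$$

Now condition on the history up to $T_1$ and on the pairs. Apply (12) with $a=\dot\lambda/N$ during the pulls and $a=0$ otherwise. The conditional variance of $E_1$ is at most $2\gamma(k/\kappa)^2\bar\ell^{\,2}/T_2$. The first pull starts a time $T_1/N$ after the survey, and $\bar\ell\le C\ln T$. By (13), the conditional mean of $E_1$ is therefore $O(c_T\ln T)=o(T^{-1/2})$ in $L^2$.

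Projection does not increase distances, so (7) gives $\mathbb E\bar\ell^{\,2}\le\mathcal W_1(w_0,w_1)^2+o(1)$. Together with (11), this proves (10).

The dissipated work is $\int[f-\nabla\Phi(\lambda)]\cdot d\lambda$. Applying (13) to each stage bounds its mean by $C(c_T^2T+c_T)$, which tends to zero. ∎

*Equilibrium sampling.*—With memory, the experiment of Theorem 1 rejects correlated noise by rapidly alternating the directions along which it measures force. We now show that equilibrium fluctuations cannot imitate this when the memory is short.

An *equilibrium experiment* consists of windows whose prescribed durations add up to $T$. Each window uses a smooth static bias of at least quadratic growth, which may depend on earlier windows. The particle starts each window in the corresponding equilibrium, with fresh noise. Any estimator is allowed. Because the starting points are supplied free, we require the number of windows and the expected sum of their starting-position variances to be $o(T)$, uniformly over the landscapes considered.

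**Theorem 3.** *Let $m=0$ and $\Gamma(t)=(\gamma'/\tau)e^{-t/\tau}$, with $\gamma,\gamma'>0$ fixed. For every landscape $V$ and every $\varepsilon>0$, there is a smooth $h$ with bounded derivatives such that, for all small $\tau$ and $\delta$, every family of equilibrium experiments satisfies*
$$\liminf_{T\to\infty}\ \sup_{|\theta|\le\delta}T\,\mathrm{MSE}(V+\theta h)\ \ge\ 2(\gamma+\gamma')\mathcal W_1^2-\varepsilon .$$

For small $\tau$, driving is thus strictly better whenever $|\Delta\mu|<\mathcal W_1$. If the two equilibria are distinct but have the same mean, the ratio of this bound to $\mathcal R$ approaches $1+\gamma'/\gamma$, which can be arbitrarily large.

*Proof.* Within a window, write $\tau\,d\xi=-\xi\,dt+\sqrt{2\gamma'}\,dB'$, with $B'$ independent of $B$. Set
$$X'_t=X_t+\frac\tau{\gamma'}\Big(\xi_t-\int_0^t\Gamma(t-s)\,dX_s\Big).$$
Differentiation shows that $X'$ is an overdamped particle of friction $\gamma'$, attached to $X$ by a spring of stiffness $\gamma'/\tau$. The pair is a stationary reversible diffusion. Each coordinate of $X$ has Dirichlet energy $1/\gamma$. The spectral theorem and the inequality $1-e^{-s}\le s$ give
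$$\mathbb E|X_t-X_s|^2\le2d|t-s|/\gamma,\tag{14}$$
whatever the landscape and the bias.

Choose $h$ as in the proof of Theorem 1(a), and define
$$g_t=\nabla h(X_t),\qquad\bar g_t=\frac1\tau\int_0^te^{-(t-s)/\tau}g_s\,ds,\qquad\rho=\frac{\gamma'}{\gamma+\gamma'} .$$
Reweight the starting point by $e^{-\theta h}$ and normalize. By Girsanov's theorem, give $\sqrt{2\gamma'}B'$ the drift $-\theta\rho g$ and give $\sqrt{2\gamma}B$ the drift $-\theta(g-\rho\bar g)$. The first drift shifts $\xi$ by $-\theta\rho\bar g$, so the total added force is $-\theta\nabla h$. We obtain the same equilibrium window on $V+\theta h$.

Given the earlier windows, the score of this change has mean zero and variance
$$\operatorname{Var}_\theta h(X_0)+\mathbb E_\theta\int\Big[\frac{\rho^2|g|^2}{2\gamma'}+\frac{|g-\rho\bar g|^2}{2\gamma}\Big]dt .$$
Because $|g|,|\bar g|\le1$, we have $|g-\rho\bar g|^2\le(1-\rho)^2+4|g-\bar g|$. By (14),
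$$\mathbb E_\theta|g_t-\bar g_t|\le e^{-t/\tau}+\sup\|\nabla^2h\|\sqrt{2d\tau/\gamma}.$$
Summing over windows gives
$$I(\theta)\le T\Big[\frac1{2(\gamma+\gamma')}+C_h\sqrt\tau\Big]+o(T),$$
where $C_h$ is independent of $\tau$ and of the biases. Inequality (5) with $H=h$ completes the proof. ∎

*Rotary motor.*—We now take $m=0$ and $\Gamma=0$ and compare the limit with minimum-dissipation design. Let $\mathcal W_2^2$ be the minimum of $\mathbb E|x'-x|^2$ over couplings of $\pi_0$ and $\pi_1$. For slow optimal-transport protocols repeated over a total time $T$, the small-dissipation formula used in [6] predicts the variance $2\gamma\mathcal W_2^2/T$.

**Proposition 4.** *For the equilibria above, $\mathcal W_1\le\mathcal W_2$, with equality exactly when $\pi_1$ is a translate of $\pi_0$.*

*Proof.* Jensen's inequality gives $|\Delta\mu|\le\mathcal W_1\le\mathcal W_2$, with equality throughout for a translation.

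Conversely, suppose $\mathcal W_1=\mathcal W_2=a>0$. By Brenier's theorem [17], the optimal $\mathcal W_2$ coupling is given by an almost everywhere invertible map $M$. Equality forces $|M(x)-x|=a$ almost everywhere and makes $M$ optimal for $\mathcal W_1$. A dual maximizer $h$ therefore satisfies $h(M(x))-h(x)=a$ almost everywhere.

Both equilibria have positive densities, so some point $x$ has a two-sided orbit along which these identities hold. Since $h$ is 1-Lipschitz, this orbit is $x+jav$, $j\in\mathbb Z$, for a unit vector $v$. For every $y$,
$$ja-|y-x-jav|\ \le\ h(y)-h(x)\ \le\ -ja+|y-x+jav| .$$
Letting $j\to\infty$ gives $h(y)=h(x)+v\cdot(y-x)$. Hence $M(y)=y+av$ almost everywhere. ∎

The motor of [6] is an equality case. Its landscape is
$$V(x)=\frac{E_{\rm b}}2\Big(1-\cos\frac{2\pi x}{\Delta x_{\rm m}}\Big)+\frac{\Delta E}{\Delta x_{\rm m}}x .$$
For identical end traps a distance $a=3\Delta x_{\rm m}$ apart, the equilibria are translates and $\Delta F=3\Delta E$. Here the limit is sharp at every duration. The change of measure in Theorem 1(a) with $H(x)=x$ has $\psi'=a$ and $I=T/2\gamma$. Letting $\delta\to\infty$ in (5) shows that every experiment has mean-square error at least $2\gamma a^2/T$ in the worst case over $\Delta E$.

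A single pull at speed $a/T$ performs the work
$$W=\frac aT\Big[\gamma X_T+\int_0^TV'(X_t)\,dt-\sqrt{2\gamma}\,B_T\Big].$$
For each $\Delta E$, the particle follows the trap in mean square as $k\to\infty$. The estimate $W-\gamma a^2/T$ then has limiting mean-square error exactly $2\gamma a^2/T$.

When the distribution changes shape, the two design criteria separate. For a one-dimensional trap of changing stiffness on a flat landscape, $\mathcal W_2^2/\mathcal W_1^2=\pi/2$. If a fraction $p$ of the population moves between two wells a distance $a$ apart, then $\mathcal W_1^2\to p^2a^2$ and $\mathcal W_2^2\to pa^2$ as the wells become narrow. The minimum-dissipation prediction then exceeds the attainable error by the factor $1/p$.

*Discussion.*—For a fully observed particle with known linear friction, Eq. (2) gives the best long-time precision of any free-energy measurement. Inertia does not affect it. A strong harmonic trap that is replanned once does asymptotically as well as arbitrary force fields with continuous feedback.

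The difference between $\mathcal W_1$ and $\mathcal W_2$ has a simple interpretation. A minimum-dissipation protocol gives every element of probability the same travel time, however far it moves. The measurement in Theorem 2 gives every pull the same speed, and so spends no time on probability that stays in place.

Memory determines whether fast driving can help. Without it, Theorem 2 approaches the limit with vanishing dissipation. With it, rapid alternation removes all correlated noise except the part that imitates a uniform tilt of the landscape. That part produces the term $\gamma'|\Delta\mu|^2$.

Attainability is asymptotic at fixed dimension. The survey becomes expensive as $d$ grows, and we have not optimized the stiffness or bandwidth in Theorem 1(b). Detector noise and limits on which coordinates can be observed or driven leave the lower bound valid for the full system, but may prevent its attainment. The bound does not cover simulations that evaluate $V$ directly, where escorted estimators can have zero variance [20]. Finding the exact limit when a trap reaches a nonlinear molecule only through a soft linker remains open.
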